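# A SHORT CONVERGENCE PROOF FOR THE AFFINE SCALING CONJUGATE GRADIENT AND LANCZOS ALGORITHM WITH INTERIOR TRIAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Jia and Zhu for their nonmonotone affine scaling algorithm. The algorithm compares function values at trial points, and its description does not say what happens at points that are not strictly feasible. When such points are rejected, we prove that the whole sequence of scaled gradients tends to zero. We use the original compactness, boundedness and step assumptions, but neither Lipschitz continuity of the gradient nor nondegeneracy. Some such convention is necessary: if infeasible trial points may be accepted, the theorem fails for a strictly convex quadratic in two variables. For interior trial points we also recover the superlinear rate under the original local assumptions.

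*Key words:* affine scaling, bound constraints, conjugate gradient method, Lanczos method, nonmonotone line search.

## 1. Introduction

We consider the problem

$$\min f(x),\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $f$ is continuously differentiable, $l<u$, and the bounds may be infinite.

Coleman and Li [1] expressed the optimality conditions of (1) through a diagonal scaling $D(x)$ of the gradient $g(x)$. Other scalings and related interior methods are studied in [7, 8, 12]. Jia and Zhu [10] combined affine scaling with conjugate gradient and Lanczos recurrences [5, 9, 13] and the nonmonotone line search of Grippo, Lampariello and Lucidi [6]. Their main result [10, Theorem 2] is

$$\lim_{k\to\infty}\|D(x_k)^{-1}g(x_k)\|=0.\tag{2}$$

They reach it by way of the weaker statement [10, Theorem 1]

$$\liminf_{k\to\infty}\|D(x_k)^{-1}g(x_k)\|=0.\tag{3}$$

The statement needs one clarification. The inner loop in [10] evaluates $f$ at trial points without checking feasibility. The domain of $f$ is $\Omega$ in the problem statement of [10], but $\mathbb R^n$ in its Assumption 1. Let $E$ be the set in which a trial point may be accepted. Under the assumptions of [10] we show the following.

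- For $E=\operatorname{int}\Omega$, both (2) and (3) hold (Theorem 1).
- For $E=\Omega$, (3) holds but (2) can fail (Theorem 2 and Example 2).
- For $E=\mathbb R^n$, even (3) can fail (Example 1), so this reading of the theorem cannot be proved. For continuous scalings, Theorem 2 identifies the exact missing hypothesis for (3).

The argument in [10] uses five lemmas on the inner loop, the backward induction of [6], an analysis of boundary limit points, and a second contradiction argument to pass from (3) to (2). Our proof of (2) is direct and involves no limit points or subsequences. The acceptance test of the inner loop keeps the step away from the boundary, and it also bounds the amount by which $f$ can increase. A lemma on real sequences then gives the result.

Lemma 1 is classical conjugate gradient theory (see [3, 9, 13]), proved here for the recurrences at hand. Measuring decrease over a whole memory window goes back at least to Dai [2]. The closest precedent for Lemma 2 is due to X. Jia and Wang [11, Proposition 5.1], who carry a decrease through such a window for proximal gradient methods; see also [14]. In those works the decrease controls the length of the step. No such estimate is assumed here, and Lemma 2 is a qualitative version that does not need it. The local analysis follows the idea of Dennis and Moré [4].

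Section 2 states the algorithm. Sections 3 and 4 treat global and local convergence, and Section 5 gives the two examples.

## 2. Algorithm

Superscripts denote components. Let $D(x)=\operatorname{diag}\{\phi^j(x)^{-1/2}\}$, where

$$\phi^j(x)\ \begin{cases}=0,&x^j=l^j,\ g^j(x)>0,\quad\text{or}\quad x^j=u^j,\ g^j(x)<0,\\ \ge0,&x^j\in\{l^j,u^j\},\ g^j(x)=0,\\ >0,&\text{otherwise.}\end{cases}\tag{4}$$

Write $f_k,g_k,D_k$ for the values at $x_k$. The model Hessian is $H_k=B_k+C_k$. Here $B_k$ is the Hessian of $f$ or an approximation to it, $C_k=D_k\operatorname{diag}(g_k)J_kD_k$, and $J_k$ is the Jacobian of $\phi$ at $x_k$. As the Lanczos process requires, $H_k$ is taken to be symmetric.

**Initialization step.** Fix $\beta\in(0,\frac12)$, $\omega,\xi\in(0,1)$, an integer $M\ge0$ and $x_0\in\operatorname{int}\Omega$.

**Main step.** For $k=0,1,\dots$:

1. Put $b=D_k^{-1}g_k$ and $A=D_k^{-1}H_kD_k^{-1}$. Stop if $b=0$.

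2. Put $q_0=v_1=0$, $r_1=b$, $d_1=-b$, $\theta_1=1$ and $p_k=-D_k^{-2}g_k$.

3. For $i=1,2,\dots$, as long as $r_i\ne0$ and $d_i^TAd_i>0$, compute the following, where $\gamma_i=\|r_i\|$:
$$q_i=r_i/\gamma_i,\qquad r_{i+1}=Aq_i-(q_i^TAq_i)q_i-\gamma_iq_{i-1},\tag{5}$$
$$\lambda_i=\frac{\theta_i^2\gamma_i^2}{d_i^TAd_i},\qquad v_{i+1}=v_i+\lambda_id_i,\qquad\theta_{i+1}=-\lambda_i\theta_i\gamma_i,\tag{6}$$
$$\rho_i=\frac{\theta_{i+1}r_{i+1}^TAd_i}{d_i^TAd_i},\qquad d_{i+1}=-\theta_{i+1}r_{i+1}+\rho_id_i.\tag{7}$$
Call $p=D_k^{-1}v_{i+1}$ a *trial step*. If
$$x_k+p\in E\quad\text{and}\quad f_k-f(x_k+p)\ge-\xi\left(g_k^Tp+\tfrac12p^TH_kp\right),\tag{8}$$
set $p_k=p$ and continue. Otherwise leave the loop.

4. Put $s_k=-g_k^Tp_k$ and $F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}$. Let $\alpha_k$ be the first $t$ among $1,\omega,\omega^2,\dots$ such that
$$f(x_k+tp_k)\le F_k-\beta ts_k,\tag{9}$$
$$x_k+tp_k\in\operatorname{int}\Omega.\tag{10}$$
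Set $x_{k+1}=x_k+\alpha_kp_k$.

**Remark.** This is the algorithm of [10], with zero stopping tolerance and with $E$ made explicit. We have multiplied its vectors $v_i,d_i,y_i,q_i$ by $D_k$, and $r_i,w_i$ by $D_k^{-1}$, after which $y_i=r_i$ and $w_i=q_i$. Throughout, we suppose that the algorithm does not stop.

### Properties of the conjugate gradient and Lanczos recurrences

**Lemma 1.** *Step 3 makes at most $n$ passes, and every trial step satisfies*

$$-g_k^Tp=p^TH_kp\ge\|b\|^2/\|A\|.\tag{11}$$

*If $H_k$ is positive definite and no trial step is rejected, then $H_kp_k=-g_k$.*

*Proof.* Consider pass $i$, and let $K_j=\operatorname{span}\{q_1,\dots,q_j\}$, with $K_0=\{0\}$. By (5),

$$Aq_j=\gamma_jq_{j-1}+(q_j^TAq_j)q_j+\gamma_{j+1}q_{j+1}\qquad(j<i),$$

so $AK_{i-1}\subset K_i$. If $q_1,\dots,q_i$ are orthonormal, symmetry gives $q_j^TAq_i=\gamma_i$ for $j=i-1\ge1$, and $q_j^TAq_i=0$ for $j<i-1$. Thus $r_{i+1}$ is the component of $Aq_i$ orthogonal to $K_i$. By induction the $q_j$ are orthonormal, and $i\le n$.

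By (6) and (7), $\theta_j\neq0$ and $d_j\in-\theta_j\gamma_jq_j+K_{j-1}$ for $j\le i$. Hence $d_1,\dots,d_i$ span $K_i$, and

$$r_{i+1}^TAd_j=0\quad(j<i),\qquad r_{i+1}^TAd_i=-\theta_i\gamma_i\gamma_{i+1}^2.$$

The first relation and the choice of $\rho_i$ give, inductively, $d_{i+1}^TAd_j=0$ for $j\le i$. The second gives $\rho_i=\theta_{i+1}^2\gamma_{i+1}^2/(\theta_i^2\gamma_i^2)$. Since $b\in K_1$, we have $b^Td_{i+1}=\rho_ib^Td_i$. Starting from $b^Td_1=-\gamma_1^2$, we obtain

$$-b^Td_j=\theta_j^2\gamma_j^2=\lambda_jd_j^TAd_j=d_j^TAv_{i+1}\qquad(j\le i).$$

Therefore $Av_{i+1}+b\perp K_i$, and

$$v_{i+1}^TAv_{i+1}=-b^Tv_{i+1}=\sum_{j\le i}\lambda_j\theta_j^2\gamma_j^2\ge\lambda_1\|b\|^2\ge\|b\|^2/\|A\|.$$

This is (11).

Finally, $r_{i+1}\ne0$ implies $d_{i+1}\ne0$. If $A$ is positive definite and nothing is rejected, the loop can therefore end only with $r_{i+1}=0$. Then $AK_i\subset K_i$, so $Av_{i+1}+b$ lies in $K_i$ and must vanish. ∎

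## 3. Global convergence analysis

We begin with a lemma on real sequences, in which $F_k$ is defined from $\{f_k\}$ as in step 4.

**Lemma 2.** *Let $\{f_k\}$ be bounded below with $f_{k+1}\le F_k$, and let $a_k\ge0$. Suppose that*

*(a) for each $\varepsilon>0$ there is $\eta(\varepsilon)>0$ such that $a_k\ge\varepsilon$ implies $f_{k+1}\le F_k-\eta(\varepsilon)$;*

*(b) $f_{k+1}\le f_k+La_k$ for all $k$, with a constant $L>0$.*

*Then $a_k\to0$.*

*Proof.* The sequence $\{F_k\}$ is nonincreasing and bounded below, so it converges. For $j\ge k$ and $\sigma>0$,

$$f_j\le F_k-\sigma\quad\Longrightarrow\quad f_{j+1}\le F_k-\min\left\{\frac\sigma2,\ \eta\Big(\frac{\sigma}{2L}\Big)\right\}.\tag{12}$$

Indeed, use (b) if $La_j\le\sigma/2$, and otherwise use (a) and $F_j\le F_k$.

Now let $a_k\ge\varepsilon$. Applying (a) once and (12) $M$ times gives

$$F_{k+M+1}=\max\{f_{k+1},\dots,f_{k+M+1}\}\le F_k-\eta',$$

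where $\eta'>0$ depends on $\varepsilon$ but not on $k$. Since $\{F_k\}$ converges, this happens for only finitely many $k$. ∎

We keep the numbering of the assumptions in [10].

**Assumption 1.** $f$ is continuously differentiable, and the level set $\mathcal L(x_0)=\{x\in\Omega\mid f(x)\le f_0\}$, which contains the iterates, is compact.

**Assumption 2.** $\|p_k\|\le\chi_p$, $\|D_k^{-1}\|\le\chi_D$ and $\|H_k\|\le\chi_H$ for all $k$.

**Assumption 3.** $g$ is Lipschitz continuous on $\mathcal L(x_0)$.

**Assumption 4.** Every stationary point $x$ of (1) is isolated and nondegenerate. The latter means that $g^j(x)=0$ implies $l^j<x^j<u^j$.

**Assumption 5.** There is $w>0$ such that, for all $k$ and $j$,

$$\frac{w|p_k^j|}{\phi^j(x_k)}\le\begin{cases}x_k^j-l^j,&\text{if }g_k^j>0\text{ and }l^j>-\infty,\\u^j-x_k^j,&\text{if }g_k^j<0\text{ and }u^j<+\infty.\end{cases}$$

None of our proofs uses Assumption 3, and Theorem 1 does not use Assumption 4.

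Let $X$ be the intersection of $\Omega$ with a closed ball containing every point within $\chi_p$ of $\mathcal L(x_0)$. On this compact convex set, $g$ is uniformly continuous and $\|g\|\le\chi_g$ for some constant $\chi_g$.

By (8) and (11), each iteration is of one of two types.

- **(G)** No trial step is accepted. Then $p_k=-D_k^{-2}g_k$, $s_k=\|D_k^{-1}g_k\|^2$ and $\|p_k\|\le\chi_D\sqrt{s_k}$.
- **(T)** $p_k$ is an accepted trial step. Then $x_k+p_k\in E$ and $f(x_k+p_k)\le f_k-\xi s_k/2\le f_k$.

In both cases,

$$0<c\|D_k^{-1}g_k\|^2\le s_k\le\chi_g\chi_p,\qquad c=\min\{1,(\chi_D^2\chi_H)^{-1}\}.\tag{13}$$

In particular, $p_k$ is a descent direction and step 4 terminates.

**Lemma 3.** *Let Assumptions 1, 2 and 5 hold, and put $\tau=\min\{1,w/\chi_D^2\}$.*

*(1) Let $0<t<\tau$. Then $x_k^j+tp_k^j>l^j$ if $g_k^j>0$, and $x_k^j+tp_k^j<u^j$ if $g_k^j<0$. If $E\subset\Omega$, then (10) holds.*

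*(2) For each $\varepsilon>0$ there is $\delta\in(0,1]$ such that (10) implies (9) whenever $s_k\ge\varepsilon$ and $0<t<\delta$.*

*Proof.* (1) The first assertion follows from Assumption 5 and $\phi^j(x_k)\le\chi_D^2$. It gives (10) in case (G), where $p_k^j$ has the sign of $-g_k^j$. In case (T), (10) follows from convexity, since $x_k$ is interior, $x_k+p_k\in\Omega$ and $t<1$.

(2) Choose $\delta\in(0,1]$ so that $\|g(x)-g(y)\|\le(1-\beta)\varepsilon/\chi_p$ for all $x,y\in X$ with $\|x-y\|\le\delta\chi_p$. The mean value theorem gives

$$f(x_k+tp_k)\le f_k-ts_k+t(1-\beta)\varepsilon\le F_k-\beta ts_k.\qquad∎$$

We can now prove the main result.

**Theorem 1.** *Let $E=\operatorname{int}\Omega$, and let Assumptions 1, 2 and 5 hold. Then $\lim_{k\to\infty}\|D_k^{-1}g_k\|=0$.*

*Proof.* By (13), it suffices to verify (a) and (b) of Lemma 2 for $a_k=\sqrt{s_k}$.

(a) Let $s_k\ge\varepsilon$. By Lemma 3, every positive $t<\min\{\tau,\delta\}$ satisfies (9) and (10). Hence $\alpha_k\ge\omega\min\{\tau,\delta\}$, and

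$$f_{k+1}\le F_k-\beta\omega\min\{\tau,\delta\}\,\varepsilon.$$

(b) In case (G), $f_{k+1}-f_k\le\chi_g\|p_k\|\le\chi_g\chi_Da_k$. In case (T) with $\alpha_k=1$, we have $f_{k+1}\le f_k$. In case (T) with $\alpha_k<1$, the unit step satisfies (10), so it must have violated (9). Thus $F_k-\beta s_k<f(x_k+p_k)\le f_k$, and

$$f_{k+1}\le F_k<f_k+\beta s_k\le f_k+\sqrt{\chi_g\chi_p}\;a_k.\qquad∎$$

**Remark.** This proof needs Assumption 5 only in case (G). For the Coleman–Li scaling, $\phi^j$ is the distance to the bound towards which $-g^j$ points, or $1$ if that bound is infinite. Then $\tau=\min\{1,1/\chi_g\}$ ensures (10), so Theorem 1 holds for this scaling under Assumptions 1 and 2 alone.

The same lemmas apply to the other choices of $E$. Consider the following condition on a point $x_*\in\Omega$:

$$g^j(x_*)>0\ \text{ whenever }x_*^j=l^j,\qquad g^j(x_*)<0\ \text{ whenever }x_*^j=u^j.\tag{14}$$

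The proof of [10, Theorem 1] infers these signs from the optimality conditions, at a limit point that is not known to be stationary. For $E=\mathbb R^n$ they have to be assumed.

**Theorem 2.** *Let Assumptions 1, 2 and 5 hold.*

*(1) If $E=\Omega$, then (3) holds.*

*(2) If $E=\mathbb R^n$ and some limit point of $\{x_k\}$ satisfies (14), then (3) holds. Conversely, if $\phi$ is continuous on $\Omega$ and Assumption 4 holds, then (3) implies that some limit point satisfies (14).*

*Proof.* Suppose that (3) fails. By (13), there is $\varepsilon>0$ with $s_k\ge\varepsilon$ for all $k$. Then

$$f_{k+1}\le F_k-\beta\varepsilon\alpha_k,\qquad f_{k+1}\le f_k+\chi_g\chi_p\alpha_k,$$

and Lemma 2 gives $\alpha_k\to0$. For large $k$, the step $t_k=\alpha_k/\omega$ was therefore tried and rejected. By Lemma 3(2), it violated (10). If $E=\Omega$, this contradicts Lemma 3(1).

If a limit point $x_*$ satisfies (14), take a subsequence tending to $x_*$ along which the same bound is violated, say $x_k^j+t_kp_k^j\le l^j$. Since $t_kp_k\to0$, we have $x_*^j=l^j$. Hence $g_k^j>0$ eventually along the subsequence, which again contradicts Lemma 3(1). An upper bound is treated in the same way.

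For the converse, (3) and continuity give a limit point with $\phi^j(x_*)g^j(x_*)^2=0$ for all $j$. By (4) this point is stationary, and nondegeneracy gives (14). ∎

## 4. Properties of the local convergence

As in [10, Section 4], we now take $f$ to be twice continuously differentiable, $x_k\to x_*$ and $C_k\to0$.

**Assumption 6.** $D_k$ tends to a finite matrix $D_*$, and there is $\zeta>0$ with $q^TH_*q\ge\zeta\|D_*q\|^2$ for all $q$. Here $H_*$ may be understood either as $\lim H_k$ or as $\nabla^2f(x_*)$.

**Assumption 7.** $\|(B_k-\nabla^2f(x_k))p\|=o(\|p\|)$ as $k\to\infty$, uniformly over the at most $n$ trial steps $p$ of iteration $k$.

Since $C_k\to0$, the last estimate also holds with $H_k$ in place of $B_k$.

**Theorem 3.** *In this setting, let each $H_k$ be positive definite and let Assumptions 1, 2 and 4–7 hold. Let $E$ be $\operatorname{int}\Omega$ or $\Omega$, or let $E=\mathbb R^n$ and assume (3). Then*

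$$\|x_{k+1}-x_*\|=o(\|x_k-x_*\|).$$

*Proof.* In each case (3) holds. Since $\{D_k\}$ is bounded, $g(x_*)=0$, and Assumption 4 shows that $x_*$ is interior. Assumption 2 makes $D_*$ invertible, so $H_*$ is positive definite. By Assumptions 6 and 7 and (11), there is $\mu>0$ such that

$$\mu\|p\|^2\le p^TH_kp=-g_k^Tp\le\|g_k\|\,\|p\|\tag{15}$$

for all trial steps once $k$ is large. The trial steps therefore tend to zero, the trial points are eventually interior, and

$$f(x_k+p)-f_k=g_k^Tp+\tfrac12p^TH_kp+o(\|p\|^2)=\left(\tfrac12+o(1)\right)g_k^Tp.$$

Because $\xi<1$, every trial step eventually passes (8), and Lemma 1 gives $H_kp_k=-g_k$. Because $\beta<\frac12$, eventually $\alpha_k=1$. Consequently

$$g_{k+1}=(\nabla^2f(x_k)-H_k)p_k+o(\|p_k\|)=o(\|p_k\|),$$

and (15) yields $\|p_{k+1}\|=o(\|p_k\|)$. It follows that

$$x_*-x_{k+1}=\sum_{j>k}p_j=o(\|p_k\|),\qquad x_*-x_k=p_k+o(\|p_k\|),$$

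which proves the assertion. ∎

## 5. Examples

Both examples satisfy all of Assumptions 1–5, and both allow any $\beta\in(0,\frac12)$ and $\xi\in(0,1)$.

**Example 1: (3) can fail for $E=\mathbb R^n$.** Let $\Omega=[0,\infty)\times\mathbb R$ and

$$f(x)=\tfrac12x^TQx-x^1+3x^2,\qquad B_k=Q=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad x_0=(1,2)^T.$$

Use either the Coleman–Li scaling or the continuous scaling

$$\phi^1=\min\{1,\ x^1+\max\{0,-g^1\}\},\qquad\phi^2=1.$$

Suppose that $x_k=\sigma_k(1,2)^T$ with $0<\sigma_k\le1$, as is the case for $k=0$. Then $g_k=(1+\sigma_k)(-1,3)^T$. Both scalings equal $(1,1)$ near $x_k$, so $D_k=I$, $C_k=0$ and $H_k=Q$. The quadratic model is exact, so every trial step passes (8). Lemma 1 gives

$$p_k=-Q^{-1}g_k=-(1+\sigma_k)(1,2)^T.$$

By (10), $x_{k+1}=\sigma_{k+1}(1,2)^T$ with $0<\sigma_{k+1}<\sigma_k$. By induction,

$$\|D_k^{-1}g_k\|>\sqrt{10}\qquad\text{for all }k.$$

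Assumptions 1–3 hold because $Q$ is positive definite and $\sigma_k\le1$. The only stationary point is $(0,-\frac32)^T$, where $g=(\frac12,0)^T$, so Assumption 4 holds. Assumption 5 imposes no condition, since $g_k^1<0$ with $u^1=+\infty$, and $g_k^2>0$ with $l^2=-\infty$.

**Example 2: (2) can fail for $E=\Omega$.** Let $\Omega=[0,3]$, $M=1$, $\omega=\frac12$ and $\phi(x)=x(3-x)$. By Hermite interpolation, choose a polynomial $f$ with

$$f(0)=0,\quad f'(0)=1,\qquad f(1)=3,\quad f'(1)=-1,$$
$$f(2)=1,\quad f'(2)=f''(2)=0,\quad f'''(2)=1,\qquad f'(3)=-1.$$

Then (4) and Assumptions 1, 3 and 4 hold. Put $z_m=2-2^{-m}$ and $y_m=z_m/2$, and start at $y_{m_0}$ with $m_0$ large. In one dimension, the only trial step for $H_k>0$ is $-g_k/H_k$. Assumptions 1–5 do not require $B_k$ to be accurate, so we may prescribe $H_k$.

At $x_k=y_m$, take $H_k=-f'(y_m)/(z_{m+1}-y_m)>0$. The trial point is $z_{m+1}$. As $m\to\infty$, we have $s_k\to1$ and $f(y_m)-f(z_{m+1})\to2$. Hence (8) holds, the unit step is accepted, and $x_{k+1}=z_{m+1}$.

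At $x_k=z_m$, take $H_k=f'(z_m)/z_m$, which is positive because $f'(z_m)\sim4^{-m}/2$. The trial point is $0$, and $s_k=O(4^{-m})$. Since $f(z_m)-f(0)\to1$, the test (8) is passed. The unit step violates (10), and the half step leads to $y_m$. It is accepted because

$$F_k-f(y_m)=f(y_{m-1})-f(y_m)\sim2^{-m-1}.$$

The iterates are therefore $y_{m_0},z_{m_0+1},y_{m_0+1},\dots$. They stay in $[\frac12,2]$, and $p_k$ and $H_k$ are bounded, so Assumptions 2 and 5 hold. Along the points $y_m$, however, $|D_k^{-1}g_k|\to\sqrt2$.

## References

1. T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim. 6 (1996), 418–445.
2. Y. H. Dai, *On the nonmonotone line search*, J. Optim. Theory Appl. 112 (2002), 315–330.
3. R. S. Dembo and T. Steihaug, *Truncated-Newton algorithms for large-scale unconstrained optimization*, Math. Program. 26 (1983), 190–212.
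4. J. E. Dennis and J. J. Moré, *A characterization of superlinear convergence and its application to quasi-Newton methods*, Math. Comp. 28 (1974), 549–560.
5. N. I. M. Gould, S. Lucidi, M. Roma and Ph. L. Toint, *Solving the trust-region subproblem using the Lanczos method*, SIAM J. Optim. 9 (1999), 504–525.
6. L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. 23 (1986), 707–716.
7. W. W. Hager, B. A. Mair and H. Zhang, *An affine-scaling interior-point CBB method for box-constrained optimization*, Math. Program. 119 (2009), 1–32.
8. M. Heinkenschloss, M. Ulbrich and S. Ulbrich, *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*, Math. Program. 86 (1999), 615–635.
9. M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards 49 (1952), 409–436.
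10. C. Jia and D. Zhu, *An affine scaling interior algorithm via conjugate gradient and Lanczos methods for bound-constrained nonlinear optimization*, J. Appl. Math. Inform. 29 (2011), 173–190.
11. X. Jia and K. Wang, *Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka–Łojasiewicz property*, arXiv:2612.50481.
12. C. Kanzow and A. Klug, *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*, Comput. Optim. Appl. 35 (2006), 177–197.
13. C. Lanczos, *An iteration method for the solution of the eigenvalue problem of linear differential and integral operators*, J. Res. Nat. Bur. Standards 45 (1950), 255–282.
14. P. Liu, B. Mordukhovich and H. Shen, *Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization*, arXiv:2612.26320.
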